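# The Price of Divide and Conquer for Partitioning Rectangles Is 9/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangle is to be partitioned into $n$ rectangles of prescribed areas with minimum total perimeter. Divide and conquer algorithms for this problem cut the rectangle in two and recurse, so they produce only guillotine partitions. We determine exactly how much this restriction can cost. We give an $\mathcal O(n\log n)$ time algorithm whose output is a guillotine partition within a factor $9/8$ of the best unrestricted partition. Instances with five areas show that guillotine partitions admit no smaller factor. The algorithm also improves on the previous approximation factor of $1.203$, and on the factor $2/\sqrt3$ known in special cases.

## 1 Introduction

Dividing a rectangle into square-like pieces of given sizes is a basic task in parallel matrix multiplication [1], treemap visualization [3], land allocation [4] and VLSI floorplanning [5].

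The input is a rectangle $R$ with sides $W\ge H$ and a list $L$ of positive areas $A_1\ge\dots\ge A_n$ with sum $WH$. For a rectangle $Q$, let $\operatorname{Perim}(Q)$ be its width plus its height, and let $\operatorname{AR}(Q)\ge1$ be its aspect ratio. The *cost* of a partition is the sum of $\operatorname{Perim}$ over its pieces. We write $\mathrm{OPT}$ for the least cost of a partition of $R$ into rectangles with the given areas.

Computing $\mathrm{OPT}$ is NP-hard [1], [2]. The approximation algorithms of [2], [6], [7], [8] all return *guillotine* partitions, which are obtained by repeatedly cutting one rectangle into two. This raises the question of how good such an algorithm can be, even with unlimited running time. Young and Wong [5] asked a similar question about the wasted area of floorplans. We know of no earlier treatment for the perimeter. We show that the answer is exactly $9/8$, and that a fast algorithm attains it.

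## 2 Algorithm

Beaumont et al. [2] obtained the factor $7/4$ for a square by arranging the pieces in columns. The best such arrangement can be found in $\mathcal O(n\log n)$ time [4]. Nagamochi and Abe [6] obtained $1.25$ for all rectangles, and Fügenschuh et al. [7] obtained $2/\sqrt3$ for slowly decreasing areas. The closest work is that of Mohammadi and Behroozi [8], whose factor $1.203$ is the best we are aware of. They repeatedly merge the two smallest areas, as in Huffman coding [9], and cut along the resulting tree.

We use their algorithm when nearly all areas are small. Larger areas are cut off in columns, an idea from squarified treemaps [3].

> **Procedure Peel$(Q,\Lambda)$.** Let $\Lambda$ be $a_1\ge a_2\ge\cdots$. Rotate and scale so that $Q$ has height $1$ and width $\ell\ge1$, and put $r_i=\sqrt{a_i}$. A *column* is a strip of full height at the left end of $Q$. Apply the first rule whose condition holds.
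>
> 1. *Single.* If $a_1\ge1/2$, cut off a column of area $a_1$.
> 2. *Early single.* If $\ell-a_1-a_2<4/15$, cut off a column of area $a_1$.
> 3. *Pair.* If $r_2\ge3/8$, or if $r_1\ge1/2$ and $r_2\ge1/3$, cut off a column with $a_1$ stacked on $a_2$.
> 4. *Triple.* If $r_2+2r_3\ge3/4$, cut off a column holding $a_1,a_2,a_3$. If $r_1<1/2$, stack all three. Otherwise put $a_2$ and $a_3$ side by side below $a_1$.
> 5. *Merge.* Let $m$ be the least index with $a_m>2q$, where $q=\sum_{i>m}a_i$. Starting from the items $a_1,\dots,a_{m-1},a_m+q$, merge the two smallest items until one remains. Divide $Q$ according to this tree, always cutting parallel to a short side. Apply Attach to the rectangle of the item $a_m+q$.
>
> After rules 1–4, call Peel on whatever remains.
>
> **Procedure Attach.** The input is a rectangle of area $a+q$, where $q$ is the sum of all areas that follow $a$ in the list. If $q>0$, cut it parallel to a short side into areas $a$ and $q$, and call Peel on the second part.
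>
> **Algorithm 1.** Sort $L$ and compute Peel$(R,L)$. For each $k\in\{4,5\}$ with $k<n$, also form every guillotine partition of $R$ into the $k$ *blocks* $A_1,\dots,A_{k-1},\sum_{i\ge k}A_i$, and apply Attach to the last block. Return the cheapest partition found.

The word "single" on its own always refers to rule 1.

### 2.1 Running Time

With suffix sums, rules 1–4 take constant time. Rule 5 takes $\mathcal O(m\log m)$ time and places $m$ areas. A guillotine partition into at most five given areas is determined by its labeled tree and its cut directions, so there are only constantly many. Algorithm 1 therefore uses $\mathcal O(n\log n)$ arithmetic operations. All its cuts are guillotine cuts.

### 2.2 Analysis of the Algorithm

The least perimeter of a rectangle of area $a$ that has a side of length at most $\rho\in(0,\infty]$ is
$$f_\rho(a)=\begin{cases}2\sqrt a,& a\le\rho^2,\\ \rho+a/\rho,& a\ge\rho^2.\end{cases}$$
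Thus $\mathrm{OPT}\ge\sum_i f_H(A_i)$. This is a form of the forced-rectangle bound of [6]. For $\rho\le\rho'$, the function $f_\rho-f_{\rho'}$ is nondecreasing and convex and vanishes at $0$. It is therefore superadditive.

The *saving* of a piece $Q$ of area $a$ is $\frac98f_H(a)-\operatorname{Perim}(Q)$. A partition with nonnegative total saving costs at most $\frac98\mathrm{OPT}$. We will see that Peel has nonnegative total saving unless at most five pieces fill all but a thin strip of $R$. In that case we examine where an optimal partition can put the small pieces.

An $s\times bs$ piece saves at least $s\,g(b)$, where
$$g(b)=\tfrac94\sqrt b-1-b.$$
If $s=H$ and $b\ge1$, it saves exactly $s(1+b)/8$. The function $g$ is concave, increases on $[0,1]$, and satisfies $g(b)\ge\min\{1,b\}/6$ on $[\frac12,2]$.

**Definition 1.** Consider a step of Peel on a rectangle with sides $s\le\ell$. Let $w$ be the width of its column and let $t=\ell-w$. A single is *closing* if $t<s/3$. It is *long* if $w>2s$ and $s<H$. The *rate* $\mu$ of a step is:

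- $s-t$ for a closing single;
- $\max\{s/2,\min\{s,w,t\}\}$ for any other single;
- $\min\{s/2,\sqrt a\}$ for a pair or triple whose smallest area is $a$;
- the rate of the next step, for an early single.

A single that is not long saves at least $\min\{s,w\}/6\ge\mu/6$.

#### 2.2.1 Critical Characteristics

In the proofs of this subsection we scale so that $s=1$. We often bound a concave function on a polygon by its values at the vertices.

**Lemma 1.** *A pair or triple saves at least $\mu/6$ per piece on average, and at least $w/8$ in total. It leaves $t\ge4s/15$.*

*Proof.* A pair costs $1+2w$, so it saves $\varphi(r_1)+\varphi(r_2)$, where $\varphi(r)=\frac94r-2r^2-\frac12$. We have
$$\varphi(\tfrac13)=\tfrac1{36},\quad \varphi(\tfrac38)=\tfrac1{16},\quad \varphi(\tfrac12)=\tfrac18,\quad \varphi(1/\sqrt2)>0.09.$$
By concavity, $\varphi(r)\ge\frac16\min\{r,\frac12\}$ on $[\frac38,1/\sqrt2]$, and $\varphi(r)\ge\frac r3-\frac1{12}$ on $[\frac13,\frac38]$. So the pair saves at least $\mu/3$. If $r_2\ge\frac38$, this is at least $\frac18>w/8$. Otherwise it is at least $\frac19$, while $w<\frac{41}{64}$. The bound on $t$ holds because rule 2 did not apply.

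For a triple, $(r_2,r_3)$ lies in the triangle with vertices $(\frac14,\frac14)$, $(\frac38,\frac38)$, $(\frac38,\frac3{16})$. We must show that it saves at least $r_3/2$.

If $r_1<\frac12$, the saving is $\sum_{i\le3}\psi(r_i)$, where $\psi(r)=\frac94r-3r^2-\frac13$. Since $\psi(\frac14)=\psi(\frac12)=\frac1{24}$, this is at least $\frac1{24}+\psi(r_2)+\psi(r_3)$. At the three vertices, this concave function is at least $\frac18$, $0.218$ and $0.113$, which suffices.

If $r_1\ge\frac12$, put $Z=r_2^2+r_3^2$. The cost is $1+2w+Z/w$, and $w\ge2r_1\sqrt Z$. The function $\varphi(r_1)-\sqrt Z/(2r_1)$ is concave in $r_1\in[\frac12,1/\sqrt2]$. Since $\sqrt Z\ge\frac14$, it is smallest at $r_1=\frac12$. The saving is therefore at least
$$\tfrac94(r_2+r_3)-2Z-\sqrt Z-\tfrac38 .$$
This function is concave in $(r_2,r_3)$. At the vertices it is at least $0.146$, $0.219$ and $0.119$, which again suffices.

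As rule 3 did not apply, a triple has $w<\frac{13}{18}$. Hence $t>\frac4{15}$ and $w/8<\frac3{32}\le r_3/2$. ∎

**Lemma 2.** *An early single saves more than $-0.005s$ and leaves $s/2<t<23s/30$. The next step is a single that is not long, and the two steps together save at least $\mu/3$. If that next step is closing, then the early single has positive saving and $t<2s/3$.*

*Proof.* We have $t=\ell-a_1>\frac12$ and $t<a_2+\frac4{15}<\frac{23}{30}$. Also $a_1\ge\max\{1-t,\frac{11}{30}\}$, and $g(\frac{11}{30})>-0.005$.

Since $a_2>t-\frac4{15}>t^2/2$, the next step is a single. Its piece is $t\times h$, where
$$1-\frac4{15t}<h<\frac1{2t}.\tag{1}$$
It is not long, because $h<1<2t$. The two savings minus $\mu/3$ amount to at least
$$g\big(\max\{1-t,\tfrac{11}{30}\}\big)+\tfrac94\sqrt{th}-t-h-\tfrac13\max\{\tfrac t2,\,1-h,\,t+h-1\}.$$
This function is concave on each side of the line $t=\frac{19}{30}$. The lower bound in (1) is concave and the upper bound is convex. So $(t,h)$ lies in the convex hull of the first four points below, or in that of the last three.

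| $(t,h)$ | $(\frac12,\frac7{15})$ | $(\frac12,1)$ | $(\frac{19}{30},\frac{11}{19})$ | $(\frac{19}{30},\frac{15}{19})$ | $(\frac{23}{30},\frac{15}{23})$ |
|---|---|---|---|---|---|
| value exceeds | 0.033 | 0.015 | 0.005 | 0.022 | 0.028 |

Finally, suppose that the next step is closing. Then $\frac12>a_1\ge a_2>t-t^2/3>\frac5{12}$. This gives $t<\frac23$ and $g(a_1)>0$. ∎

**Lemma 3.** *In a merge step, whenever items $\alpha\ge\beta$ are merged we have $\alpha\le2\beta$, and the intervals $(\beta,\alpha)$ are pairwise disjoint. Every rectangle of the tree with area less than $s^2$ has sides at most $s$ and aspect ratio at most $3$. If its aspect ratio exceeds $2$, then it is the smaller item $\beta$ of a merge, and its aspect ratio is at most $1+\alpha/\beta$.*

*Proof.* After $\alpha$ and $\beta$ are merged, all items are at least $\alpha$. This gives disjointness, which is the sibling property of Huffman trees [10].

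Suppose that $\alpha>2\beta$. Any compound item present at that time is a sum of two items of size at most $\beta$. So all items present other than $\beta$ are original items. They exceed $2\beta\ge2a_m>a_m+q$, so they are $a_1,\dots,a_i$ for some $i<m$. Then $a_i=\alpha>2\sum_{j>i}a_j$, contrary to the choice of $m$.

Now descend the tree. A rectangle of area at least $1$ has short side $1$. If the cut is a long side of a child, the aspect ratio of that child is at most $\alpha+\beta$ divided by its area. This is at most $2$ for $\alpha$, and is $1+\alpha/\beta\le3$ for $\beta$. Any other child of area less than $1$ has a parent of area less than $1$. Its aspect ratio is at most $\frac23$ of the parent's, hence at most $2$. ∎

**Lemma 4.** *Let $Q$ have sides $s\le\ell$, and let $s\le\rho\le\infty$. The cost of Peel$(Q,\Lambda)$ is at most*
$$\ell+2s+\frac98\Big(\sum_{a\in\Lambda}f_\rho(a)-f_\rho(s\ell)\Big).\tag{2}$$
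*If the first step is a merge, the cost is also at most $\frac94\sum_{a\in\Lambda}\sqrt a$.*

Taking $\rho=\infty$ gives a bound for Attach. Applied to a rectangle $B$ with short side $\sigma$, where the areas that follow form a list $\Lambda'$ with sum $q$, it costs at most
$$\operatorname{Perim}(B)+\sigma+\tfrac94\sum_{a\in\Lambda'}\sqrt a-\tfrac54\sqrt q.\tag{3}$$
Here we used that a rectangle of area $q$ has short side at most $\sqrt q$.

*Proof.* We use induction on the length of the list, so (2) and (3) are available for shorter lists. By superadditivity it suffices to treat $\rho=s=1$. Regard $Q$ as the whole container, so that $H=1$. Then (2) says that the total saving is at least $(\ell-7)/8$.

*Column steps.* Let the first column save $v$. Except for an early single, $v\ge w/8$. This settles $t=0$ directly, and $t\ge1$ by induction. If $0<t<1$, the remainder saves at least $\frac94\sqrt t-1-2t$. So we need
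$$v-\frac w8+\frac{(1-\sqrt t)(17\sqrt t-1)}8\ge0.$$
For an early single, $v-w/8>-0.07$ and the last term exceeds $0.2$. For the other steps the inequality is clear if $\sqrt t\ge\frac1{17}$. If $\sqrt t<\frac1{17}$, the step is a single with $w\ge1-t$. Then
$$v-\tfrac w8=\tfrac18-\tfrac98\max\{0,1-\sqrt w\}^2\ge\tfrac18-\tfrac98t^2,$$
and the inequality follows from $\frac94\sqrt t\ge\frac{17}8t+\frac98t^2$.

*Merge steps.* We show that the total saving is at least $(\ell-1)/2$, which proves both claims. Since rules 1–4 did not apply, $m\ge3$. Put
$$z=\min\{\tfrac14,\tfrac38-\tfrac{r_2}2\}\in[\tfrac3{16},\tfrac14],\qquad u=\tfrac34-2z.$$
Then $r_3\le z\le u$ and $r_2\le u$.

By Lemma 3, the piece $a_1$ saves at least $g(\max\{a_1,\frac13\})$.

A piece $a_i$ of aspect ratio at most $2$ saves at least $\eta r_i$, where $\eta=\frac94-\frac3{\sqrt2}=0.12867\ldots$. By convexity,
$$\frac{x^2+2}{\sqrt{x^2+1}}\le\frac3{\sqrt2}+0.455(x-1)\qquad(1\le x\le\sqrt2).$$
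Taking $x=\sqrt{\alpha/\beta}$, a piece $a_i=\beta$ of larger aspect ratio saves at least $\eta r_i-0.455(\sqrt\alpha-\sqrt\beta)$. For $2\le i<m$, these intervals $(\sqrt\beta,\sqrt\alpha)$ are disjoint and lie in $[r_m,\sqrt2u]$. So the losses total at most $0.455(\sqrt2u-r_m)$.

The rectangle $B$ of area $a_m+q$ has aspect ratio at most $3$, so $\operatorname{Perim}(B)+\sigma\le3\sqrt{a_m+q}$. Since $q<a_m/2$, we have $\sqrt{a_m+q}\le r_m+0.36\sqrt q$. By (3), the pieces inside $B$ save at least $-\frac34r_m$.

Finally, $r_i\ge a_i/z$ for $i\ge3$, while $r_2-r_2^2/z\ge u-u^2/z$ and $a_m+q\le\frac32z^2$. Hence
$$\sum_{i=2}^{m-1}r_i\ge u+\frac{\ell-a_1-u^2-\frac32z^2}z=\frac{15}4-\frac{15}2z+\frac{\ell-a_1-\frac9{16}}z .$$
Adding these estimates and using $r_m\le z$, the total saving is at least
$$\Big[g(\max\{a_1,\tfrac13\})+\frac\eta z\big(\tfrac7{16}-a_1\big)\Big]+\frac\eta z(\ell-1)+(0.026z-0.0001).$$
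The last term is positive, and $0.51<\eta/z<0.69$. Since $g(\frac13)>-0.035$ and $g(\frac7{16})>0.05$, the bracket is positive for $a_1\le\frac13$ and for $\frac7{16}\le a_1\le\frac12$. By concavity it is also positive in between. ∎

#### 2.2.2 Lower Bound

The next lemma says that the small pieces are thin unless four large pieces surround one of them. That an enclosed rectangular hole forms a pinwheel is a folklore observation. We need a quantitative version.

**Lemma 5.** *Let $B_1,\dots,B_n$ be any partition of $R$ with areas $A_1,\dots,A_n$. Let $1\le k\le5$ with $k<n$, put $q=\sum_{i>k}A_i$, and let $\tau$ be the largest short side among $B_{k+1},\dots,B_n$. If $k=1$, then $\tau\le q/H$. In general, one of the following holds.*

*(i) Some $B_i$ with $i\le k$ has a side of length $z$ with $\tau z\le q$.*

*(ii) We have $k\ge4$. After a rotation or reflection, $R=[0,X]\times[0,Y]$, and there are $x_1<x_2$ and $y_1<y_2$ with $(x_2-x_1)(y_2-y_1)\le q$ such that each of the cells*
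$$C_1=[0,x_2]\times[0,y_1],\qquad C_2=[x_2,X]\times[0,y_2],$$
$$C_3=[x_1,X]\times[y_2,Y],\qquad C_4=[0,x_1]\times[y_1,Y]$$
*contains one of $B_1,\dots,B_k$. If $k=5$, the remaining one either lies in $C_1$, or lies below a horizontal line that has those four above it.*

*Proof.* The piece $B_1$ has width at least $A_1/H$ and height at least $A_1/W$. Every other piece is separated from it by a horizontal or vertical line. This gives the claim for $k=1$.

Choose a piece $B_i$ with $i>k$ and short side $\tau$. Enlarge it to a maximal rectangle $M\subseteq R$ whose interior avoids $B_1,\dots,B_k$. The area of $M$ is at most $q$, and its sides are at least $\tau$. Each side of $M$ either lies on the boundary of $R$ or shares a segment with one of $B_1,\dots,B_k$. In the second case fix one such piece, the *blocker* of that side.

If the touching side of a blocker is contained in the side of $M$, then (i) holds. Otherwise every blocker extends past a corner of $M$. This can happen only at a corner between two blocked sides. Two blockers cannot extend past the same corner, since they would overlap. If one, two or three sides are blocked, there are fewer such corners than blockers. So all four sides are blocked, and each blocker extends past exactly one corner.

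Write $M=[x_1,x_2]\times[y_1,y_2]$. After a reflection, the bottom blocker extends to the left, the right one downward, the top one to the right, and the left one upward. They lie in $C_1,C_2,C_3,C_4$, respectively.

Let $F$ be the remaining piece when $k=5$. If $F$ lies in one cell, rotate so that this cell is $C_1$. Otherwise, after a rotation, its interior meets the segment $\{x_2\}\times[0,y_1]$. Then $F$ lies below the right blocker, and so also below the left and top blockers. If it lies below the bottom blocker too, we have the required horizontal line.

If not, $F$ lies to the right of the bottom blocker, whose right side is at some $x\in(x_1,x_2]$. Replace $x_2$ by $x$. All blockers remain in their cells, and now $F\subseteq C_2$. A rotation finishes the proof. ∎

#### 2.2.3 Upper Bound

The *opening* of Peel$(R,L)$ consists of its steps up to and including the first merge or closing single.

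**Lemma 6.** *(a) Suppose that a long single of the opening is preceded by $j$ pieces, and scale so that its $s$ equals $1$. Then $j\ge1$ and $\ell\le\frac{15}4$, and $\ell\le3$ if $j=1$. All earlier rates are at least $\min\{\ell/2,\sqrt w\}$.*

*(b) Consider any step of the opening other than a merge, an early single or a long closing single. After it, the $j$ pieces cut so far save at least $j\lambda/6$, where $\lambda$ is the least rate so far.*

*Proof.* (a) Since $s<H$, some earlier step decreased the short side. By Lemmas 1 and 2, the last such step left a rectangle of aspect ratio at most $\frac{15}4$. The bound is $3$ if that step cut off one piece. This rectangle cannot hold two areas larger than $2$, so the long single comes immediately after it. All earlier steps therefore had short side at least $\ell$ and cut off areas at least $w$. The bound on the rates follows from Definition 1 and Lemma 2.

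(b) We use induction. By Lemmas 1 and 2, only a long single that is not closing needs attention. Let $j$ pieces precede it, scale as in (a), and put $\theta=\min\{1,t\}\in[\frac13,1]$. Its rate is $\mu=\max\{\frac12,\theta\}$. Earlier rates are at least $\lambda_0=\min\{(w+\theta)/2,\sqrt w\}\ge\mu$. It suffices to show that
$$j\lambda_0+6g(w)-(j+1)\mu\ge0.$$
The left side is nondecreasing in $j$ and concave in $(w,\theta)$.

For $j=1$ we have $w+\theta\le3$. The vertices $(2,\frac13)$, $(2,1)$, $(\frac83,\frac13)$ give values above $1.2$, $0.5$, $0.5$.

For $j\ge2$ we have $w+\theta\le\frac{15}4$. With $j=2$, the vertices $(2,\frac13)$, $(2,1)$, $(\frac{11}4,1)$, $(\frac{41}{12},\frac13)$ give values above $1.9$, $0.9$, $0.2$, $0.6$. ∎

From now on, when the opening ends with a closing single, let $A_k$ be the area that it cuts off, and scale so that its $s$ equals $1$. Thus
$$H\ge1,\qquad t=\sum_{i>k}A_i<\tfrac13,\qquad A_k=w=\ell-t\ge1-t.$$
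Let $V$ and $U$ be the total savings of the first $k-1$ and the first $k$ pieces, respectively. Define
$$D(\ell)=\tfrac98\min_{0<z\le1}(2z+\ell/z)-\ell-2.$$
This equals $\frac94\sqrt{2\ell}-\ell-2$ for $\ell\le2$, and $(\ell+2)/8$ for $\ell\ge2$. It is increasing, with $D(1)>0.181$, $D(1.1)>0.237$ and $D(1.5)>0.39$.

**Lemma 7.** *If the opening ends with a closing single, then:*

*(a) $U\ge\max\{0,(7t-1)/8\}$.*

*(b) $U\ge1-t$ if $k\ge6$; $U\ge\frac56(1-t)$ if $k=5$; and $U\ge\min\{0.54,\frac23(1-t)\}$ if $k=4$.*

*(c) $V+D(\ell)\ge t$ if $k\ge2$.*

*Proof.* If $k=1$, then $H=1$ and $U\ge g(\frac23)>\frac16$, which gives (a). Assume that $k\ge2$.

We first show that every rate in the opening is at least $1-t$. Let the step just before the closing single have parameters $s',\ell',w',t'$. It leaves an $s'\times t'$ rectangle with short side $1$, and $t'=(A_k+t)/s'\le A_k/s'+t$. Since $w'\ge A_k/s'$ and $\ell'=w'+t'$, we obtain
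$$1-t\le\min\{s',\ t',\ A_k/s',\ \ell'/2,\ \sqrt{A_k}\}.$$
An early single inherits its rate, so it suffices to consider the other steps before the closing single.

- A step with short side greater than $s'$ has short side at least $\ell'$. Its rate is at least $\min\{\ell'/2,\sqrt{A_k}\}$.
- A single with short side $s'$ has rate at least $\min\{s',A_k/s',t'\}$.
- A pair or triple with short side $s'$ requires $A_k<s'^2/2$. Its rate is at least $\min\{A_k/s',\sqrt{A_k}\}$.

This proves the claim about rates.

If the closing single is not long, Lemma 6(b) gives $U\ge k(1-t)/6$, and (a) and (b) follow.

If it is long, Lemma 6 gives $U\ge(k-1)w/12+g(w)$ with $2<w\le\frac{15}4$. Evaluating at the endpoints gives $U>0.23$, $0.54$, $0.84$ and $1$ for $k=3$, $k=4$, $k=5$ and $k\ge6$, respectively. For $k=2$ we have $w\le3-t$. Then $U>0.14$ always, and $U>0.21$ when $t\ge\frac14$. This proves (a) and (b).

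For (c), suppose first that the previous step was an early single. Lemmas 2 and 6 give $V\ge0$ and $\ell>\frac32$, which suffices. Otherwise $V\ge(k-1)(1-t)/6\ge(k-1)/9$. This suffices unless $k=2$ and $\ell<1.1$. In that case $H\in\{1,\ell\}$, so
$$A_1/H^2\ge(\ell-\tfrac13)/\ell^2>0.63.$$
Hence $V\ge g(0.63)>0.155$ and $V+D(\ell)>\frac13$. ∎

If $t>0$, apply Lemma 4 to the remaining $1\times t$ strip. For every $\rho\ge t$, the cost of Peel$(R,L)$ is at most
$$\frac98\Big(\sum_{i\le k}f_H(A_i)+\sum_{i>k}f_\rho(A_i)\Big)+\delta(\rho),\qquad \delta(\rho)=1+2t-\tfrac98f_\rho(t)-U.\tag{4}$$

#### 2.2.4 Analysis of the Approximation Factor

We show that Algorithm 1 finds a partition of cost at most $\frac98\mathrm{OPT}$.

**Case 1: the opening ends with a merge, or $t=0$, or $k\ge6$.** After a merge, the total saving is nonnegative by Lemmas 4 and 6. If $t=0$, it equals $U\ge0$. If $k\ge6$, then $\delta(\infty)\le3t-\frac94\sqrt t\le0$.

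In the remaining cases $k\le5$ and $t>0$. Fix an optimal partition $B_1,\dots,B_n$ and apply Lemma 5, in which $q=t$.

**Case 2: $k=1$, or Lemma 5(i) holds with $z\ge1$.** Then $\tau\le t$, so $\operatorname{Perim}(B_i)\ge f_t(A_i)$ for all $i>k$. By Lemma 7(a), $\delta(t)=(7t-1)/8-U\le0$. Now apply (4).

**Case 3: $k\ge2$ and Lemma 5(i) holds with $z<1$.** Take $\rho=t/z\ge\max\{\tau,t\}$ in (4). The large piece $B_i$ with side $z$ satisfies
$$\operatorname{Perim}(B_i)-f_H(A_i)\ge f_z(A_i)-f_H(A_i)\ge f_z(w)-f_H(w).$$
Also $U=V+\frac98f_H(w)-1-w$. So $\frac98\mathrm{OPT}$ exceeds the cost of Peel by at least
$$V+\tfrac98\big[f_z(w)+f_{t/z}(t)\big]-\ell-2-t.$$
The bracket equals $2z+\ell/z$ for $\sqrt t\le z\le\sqrt w$. It decreases in $z$ to the left of this interval and increases to the right of it. The whole expression is therefore at least $V+D(\ell)-t$, which is nonnegative by Lemma 7(c).

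**Case 4: Lemma 5(ii) holds.** We may assume that $\delta(\infty)>0$. Lemma 7(b) gives
$$\delta(\infty)\le\begin{cases}\max\{0.46+2t,\ \frac13+\frac83t\}-\frac94\sqrt t,&k=4,\\[2pt] \frac16+\frac{17}6t-\frac94\sqrt t,&k=5.\end{cases}$$
Recall that $t<\frac13$. For $k=4$ we obtain $\sqrt t<0.27$ and $\delta(\infty)\le0.46$. For $k=5$ we obtain $\sqrt t<\frac1{12}$ and $\delta(\infty)\le\frac16$.

Put $\sigma=\frac12$ if $k=4$, and $\sigma=\frac23$ if $k=5$. Suppose that some $B_i$ with $i\le k$ has a side at most $\sigma$. Since $A_i\ge1-t$,
$$\tfrac98\big(\operatorname{Perim}(B_i)-f_H(A_i)\big)\ge\frac{9(\sqrt{1-t}-\sigma)^2}{8\sigma}.$$
The right side exceeds $0.47$ for $k=4$ and $0.18$ for $k=5$, so (4) finishes the proof. We may thus assume that all sides of $B_1,\dots,B_k$ exceed $\sigma$.

Below we enclose $B_1,\dots,B_k$ in $k$ rectangles in $R$ with disjoint interiors and total perimeter $P^*$. Enlarging one of these pieces adds at least $\sigma$ units of area per unit of perimeter, and only $t$ units of area are available. Hence
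$$\mathrm{OPT}\ge P^*-2t+2\sum_{i>k}\sqrt{A_i},\qquad P^*\ge2k\sqrt w.$$
Suppose that a guillotine partition into the $k$ blocks has cost $P$. We have $\sqrt{w+t}\le\sqrt w+0.53t$. By (3), the corresponding candidate of Algorithm 1 costs at most
$$P+\sqrt w+0.53t-\tfrac54\sqrt t+\tfrac94\sum_{i>k}\sqrt{A_i}.$$
Since $3.78t\le\frac54\sqrt t$, it is enough to achieve
$$P+\sqrt w\le\tfrac98P^*+t.\tag{5}$$

We use two facts. First, the four cells of Lemma 5 have total perimeter $2\operatorname{Perim}(R)$. So does every *two-by-two* partition of $R$, meaning two columns of two rectangles or two rows of two. Second, the total area of any set of enclosing rectangles differs from that of the corresponding blocks by at most $t$.

**Case 4.1: $k=4$.** Enclose the pieces in their cells, and arrange the blocks two-by-two. Then $P=P^*\ge8\sqrt w$, so (5) holds.

**Case 4.2: $k=5$, with a separating line.** The line divides $R$ into a lower part $R_1$ and an upper part $R_2$. Enclose the pieces in $R_1$ and in the four rectangles $C_i\cap R_2$. Then $P^*=\operatorname{Perim}(R_1)+2\operatorname{Perim}(R_2)$.

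Move the line until $R_1$ has the area of its block, and arrange the other blocks two-by-two above it. The line has length at least $1$, so it moves by at most $t$. Thus $P\le P^*+t$, and (5) follows from $P^*\ge10\sqrt w$.

**Case 4.3: $k=5$, with two pieces in $C_1$.** Separate these pieces by a cut of $C_1$, of length $d\in\{x_2,y_1\}$. This gives $P^*=2\operatorname{Perim}(R)+d$. Since $C_1$ has area at least $2w$,
$$2\operatorname{Perim}(R)\ge d+\frac{2w}d+6\sqrt w\ge\frac d4+8\sqrt w.\tag{6}$$
Treat the two blocks of $C_1$ as one and use a two-by-two partition. Then separate these two blocks by a cut in the same direction as before, of length $d'$. We get $P=2\operatorname{Perim}(R)+d'$. By (6), inequality (5) holds provided that
$$d'\le\tfrac{37}{32}d+t.$$

We have $X,Y\ge1$ and $x_1,y_1>\frac23$. Also, one of $x_2-x_1$ and $y_2-y_1$ is at most $\sqrt t<\frac1{12}$. Choose the two-by-two partition as follows.

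- If $d=x_2$, put the blocks of $C_1$ and $C_4$ in one column. Its width is $d'\le x_2+t$.
- If $d=y_1$ and $y_2-y_1<\frac1{12}$, put the blocks of $C_1$ and $C_2$ in one row. Its height is $d'\le y_2+t\le\frac98d+t$.
- If $d=y_1$ and $x_2-x_1<\frac1{12}$, put the blocks of $C_1$ and $C_4$ in one column. Its width is at least $x_1-t$. Using $t<\frac1{144}$,
$$d'\le\frac{x_2d+t}{x_1-t}\le d\,\frac{x_1+\frac1{12}+\frac1{96}}{x_1-\frac1{144}}\le\frac{219}{190}\,d<\frac{37}{32}\,d.$$

This completes all cases. It remains to show that the factor cannot be lowered.

**Lemma 8.** *Let $R$ be the $2\times2$ square, with four areas $1-\varepsilon^2$ and one area $4\varepsilon^2$. Then $\mathrm{OPT}\le8+4\varepsilon$, while every guillotine partition costs at least $9-o(1)$ as $\varepsilon\to0$.*

*Proof.* Four $(1+\varepsilon)\times(1-\varepsilon)$ rectangles fit in a pinwheel around a square of side $2\varepsilon$. The cost is $8+4\varepsilon$.

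There are finitely many labeled guillotine trees with cut directions. Fix one and let $\varepsilon\to0$. The four large pieces converge to a guillotine partition of $R$ into unit areas. The small piece converges to a segment that is a whole side of its sibling rectangle. This segment is at least as long as the shortest side of a large piece.

If the four limit pieces are squares, the limit cost is at least $8+1$. Otherwise, either the first cut separates one piece from three, or it halves $R$ and one half is then cut lengthwise. In both cases some piece is $2\times\frac12$. All sides of the large pieces are at least $\frac12$, so the limit cost is at least $\frac52+6+\frac12=9$. ∎

Combining the four cases with Lemma 8 gives the main result.

**Theorem 1.** *For every rectangle $R$ and all positive areas $A_1,\dots,A_n$ that sum to its area, Algorithm 1 computes in $\mathcal O(n\log n)$ time a guillotine partition of cost at most $\frac98\mathrm{OPT}$. The supremum over all instances of the ratio of the least guillotine cost to $\mathrm{OPT}$ is exactly $9/8$. This remains true when $R$ is a square and $n=5$.*

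## 3 Conclusion

Restricting to guillotine cuts costs a factor of exactly $9/8$ in the worst case, and a near-linear time algorithm achieves this factor. In particular, no sharper analysis of the algorithms in [2], [6], [7], [8] can bring their guarantees below $9/8$. We have not determined whether the merging algorithm of [8] attains $9/8$ on its own. Another natural question is the price of guillotine cuts for boxes of prescribed volumes, measured by total surface area.
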